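\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On consistency and independence of irrelevant matches: a short proof without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Csat\'o states that every neutral, symmetric and consistent scoring procedure for generalized tournaments is independent of irrelevant matches. Its proof first derives an inversion property and then adds four ranking problems. We give a proof that adds two, needs no auxiliary result, and does not use symmetry. Thus neutrality and consistency suffice, on any domain closed under addition and relabelling of the objects. An example proposed in the literature to show that symmetry is indispensable is found to violate consistency.

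\medskip
\noindent\textbf{\emph{JEL} classification number}: D71

\smallskip
\noindent\textbf{\emph{AMS} classification number}: 91B14
\end{abstract}

\section{Introduction} \label{Sec1}

Candidates in an election and players in a competition are often ranked from comparisons made two at a time. In a generalized tournament, a pair may meet several times or not at all, and an outcome may lie anywhere between a complete win and a complete loss.

Consistency asks that an order of two objects shared by two tournaments survive when the tournaments are merged. The main theorem of \citet[Theorem~1]{Csato2015} shows the price of this requirement: together with neutrality and symmetry, it forces the order of two objects to ignore all comparisons among the others. This property, independence of irrelevant matches, is regarded as a defect when the objects face different opponents \citep{GonzalezDiaz2014}.

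The implication has appeared in three settings:
\begin{itemize}
\item
\textbf{Round-robin tournaments}: it is due to \citet[Lemma~3]{NitzanRubinstein1981}.\footnote{This attribution follows \citet{Csato2015}; we have not consulted the original text.}

\item
\textbf{Generalized tournaments}: \citet{Csato2015} first shows that reversing all results reverses the ranking, and then adds four ranking problems whose results cancel. The same proof is given in \citet[Proposition~4.1]{Csato2019}.

\item
\textbf{Multiplicative pairwise comparison matrices}: \citet[Lemmata~4.1 and 4.3]{Csato2018} obtains an analogue by the same two steps.
\end{itemize}

We prove the theorem for generalized tournaments with a single addition and without reversing any result. Symmetry is then not needed: neutrality and consistency imply independence of irrelevant matches on every domain closed under addition and relabelling. This covers the set of all ranking problems, as well as the connected, the irreducible and the round-robin ones. It also corrects one part of \citet[Lemma~4.1]{Csato2019}, according to which symmetry cannot be omitted.

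Adding relabelled copies of the data so that neutrality forces a tie is a classical technique \citep{Young1974, HanssonSahlquist1976}. The transposition used below, and the fact that it fixes the difference of the two problems compared, are taken from the proof of \citet{Csato2015}. The new step is to notice that a sum of just two problems is already fixed by this transposition.

Section~\ref{Sec2} gives the model and the axioms. Section~\ref{Sec3} contains the proof and examines its assumptions. Section~\ref{Sec4} compares the two proofs in a table.

\section{Preliminaries} \label{Sec2}

This section recalls the part of the framework of \citet{Csato2015} that is needed to state the result.

\subsection{Notations} \label{Sec21}

Fix a \emph{set of objects} $N = \{ X_1, \dots, X_n \}$. A \emph{ranking problem} on $N$ is identified with its \emph{tournament matrix} $T = (t_{gh}) \in \mathbb{R}^{n \times n}$, where $t_{gh} \geq 0$ is the amount won by $X_g$ against $X_h$. The diagonal is zero, and the \emph{matches matrix} $M = T + T^\top = (m_{gh})$, which counts the comparisons, has integer entries. The \emph{results matrix} is $A = T - T^\top$.

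A permutation $\sigma$ of the indices acts on all real $n \times n$ matrices by $(\sigma B)_{\sigma(g) \sigma(h)} = b_{gh}$. This action is linear. We call a set $\mathcal{D}$ of ranking problems a \emph{closed domain} if $T + T' \in \mathcal{D}$ and $\sigma T \in \mathcal{D}$ for all $T, T' \in \mathcal{D}$ and all permutations $\sigma$.

\begin{remark} \label{Rem1}
The four domains considered by \citet{Csato2015} are closed. They are the set $\mathcal{R}$ of all ranking problems, the set $\mathcal{R}^C$ of \emph{connected} problems (the pairs with $m_{gh} > 0$ form a connected graph on $N$), the set $\mathcal{R}^I$ of \emph{irreducible} problems (the ordered pairs with $t_{gh} > 0$ form a strongly connected digraph on $N$), and the set $\mathcal{R}^R$ of \emph{round-robin} problems ($m_{gh}$ is the same for all $g \neq h$).
\end{remark}

A \emph{scoring procedure} on $\mathcal{D}$ is a function $f \colon \mathcal{D} \to \mathbb{R}^n$. We write $X_i \succeq_T X_j$ for $f_i(T) \geq f_j(T)$, and $X_i \succ_T X_j$ for $f_i(T) > f_j(T)$.

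\subsection{Axioms} \label{Sec22}

Let $f$ be a scoring procedure on a closed domain $\mathcal{D}$. Each condition below is required for all $T, T' \in \mathcal{D}$ and all distinct $X_i, X_j \in N$.

\begin{definition} \label{DefNEU}
\emph{Neutrality} ($NEU$) \citep{Young1974}:
For every permutation $\sigma$, $X_i \succeq_T X_j$ if and only if $X_{\sigma(i)} \succeq_{\sigma T} X_{\sigma(j)}$.
\end{definition}

Negating both sides shows that the same equivalence holds for $\succ$.

\begin{definition} \label{DefSYM}
\emph{Symmetry} ($SYM$) \citep{GonzalezDiaz2014}:
If $T = T^\top$, then $f_i(T) = f_j(T)$.
\end{definition}

\begin{definition} \label{DefCS}
\emph{Consistency} ($CS$) \citep{Young1974}:
If $X_i \succeq_T X_j$ and $X_i \succeq_{T'} X_j$, then $X_i \succeq_{T+T'} X_j$. If at least one of the two premises is also strict, then $X_i \succ_{T+T'} X_j$.
\end{definition}

\citet{Csato2019} calls this axiom \emph{strong order preservation}.

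\begin{definition} \label{DefIIM}
\emph{Independence of irrelevant matches} ($IIM$) \citep{Rubinstein1980, GonzalezDiaz2014}:
If $T$ and $T'$ agree in rows $i,j$ and in columns $i,j$, then $X_i \succeq_T X_j$ implies $X_i \succeq_{T'} X_j$.
\end{definition}

\citet{Csato2015} states $IIM$ for a change in the comparison of a single pair of objects other than $X_i$ and $X_j$. That is a special case of Definition~\ref{DefIIM}.

\section{Additivity and irrelevant comparisons} \label{Sec3}

We first prove the implication directly from the definitions. The examples that follow concern its assumptions and play no part in the proof.

\subsection{The implication} \label{Sec31}

\begin{theorem} \label{Theo1}
On every closed domain, $NEU$ and $CS$ imply $IIM$.
\end{theorem}

\begin{proof}
Let $T, T' \in \mathcal{D}$ agree in rows and columns $i,j$, and let $\sigma$ be the transposition of $i$ and $j$. The matrix $T - T'$ vanishes in these rows and columns, so $\sigma T - \sigma T' = T - T'$. Hence the ranking problem $S = T + \sigma T' \in \mathcal{D}$ satisfies
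\[
\sigma S = \sigma T + T' = T + \sigma T' = S.
\]
Suppose that $X_i \succeq_T X_j$ but $X_j \succ_{T'} X_i$. Then $X_i \succ_{\sigma T'} X_j$ by $NEU$, so $X_i \succ_S X_j$ by $CS$. Since $\sigma S = S$, $NEU$ now gives $X_j \succ_S X_i$, a contradiction.
\end{proof}

By Remark~\ref{Rem1}, Theorem~\ref{Theo1} contains the statement of \citet[Theorem~1]{Csato2015} that $NEU$, $SYM$ and $CS$ imply $IIM$, whichever of $\mathcal{R}$, $\mathcal{R}^C$, $\mathcal{R}^I$ and $\mathcal{R}^R$ is taken as the domain.

\begin{remark} \label{Rem2}
In the present notation, the earlier proof adds $\sigma T$, $T'$, $T^\top$ and $(\sigma T')^\top$, whose sum is $S + S^\top$. It uses $SYM$ to obtain a tie in this sum. It also needs \emph{inversion} ($X_i \succeq_T X_j$ if and only if $X_j \succeq_{T^\top} X_i$), proved beforehand from $SYM$ and $CS$, to order the objects in the last two summands. Both steps disappear because neutrality ties $X_i$ and $X_j$ in $S$ itself.
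\end{remark}

Since only one sum is formed, it is easy to see when a weaker axiom is enough. \emph{Result consistency} ($RCS$) is $CS$ restricted to pairs of problems with the same matches matrix. \citet[Section~4.2]{Csato2015} observes the following under the additional assumption of $SYM$.

\begin{corollary} \label{Col1}
Let $f$ satisfy $NEU$ and $RCS$ on a closed domain $\mathcal{D}$. Let $T, T' \in \mathcal{D}$ agree in rows and columns $i,j$ and have the same matches matrix $M$, with $m_{ih} = m_{jh}$ for all $h \notin \{ i,j \}$. Then $X_i \succeq_T X_j$ implies $X_i \succeq_{T'} X_j$.
\end{corollary}

\begin{proof}
The transposition $\sigma$ of $i$ and $j$ fixes $M$, so $T$ and $\sigma T'$ have the same matches matrix. The proof of Theorem~\ref{Theo1} therefore applies with $RCS$ in place of $CS$.
\end{proof}

\subsection{The role of the assumptions} \label{Sec32}

On $\mathcal{R}^R$, symmetry follows from neutrality, because a round-robin problem with $T = T^\top$ is fixed by every permutation. On the other three domains, Theorem~\ref{Theo1} covers procedures that the earlier theorem does not, and neither remaining axiom can be dropped.

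In the examples, a \emph{draw} between $X_g$ and $X_h$ contributes $1/2$ to both $t_{gh}$ and $t_{hg}$, while a \emph{win} of $X_g$ over $X_h$ contributes $1$ to $t_{gh}$. Let $K$ be the problem with one draw between every two objects, and let $s_g(T) = \sum_h (t_{gh} - t_{hg})$ be the \emph{score} of $X_g$.

\begin{proposition} \label{Prop1}
Let $n \geq 4$. On each of $\mathcal{R}$, $\mathcal{R}^C$ and $\mathcal{R}^I$:
\begin{enumerate}
\item[(a)] $NEU$ and $CS$ do not imply $SYM$;
\item[(b)] $SYM$ and $CS$ do not imply $IIM$;
\item[(c)] $NEU$, $SYM$ and the first, non-strict clause of $CS$ do not imply $IIM$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each problem constructed below the draws connect all objects, so it belongs to all three domains.

(a) The outflow $f_g(T) = \sum_h t_{gh}$ \citep{vandenBrinkGilles2009} is neutral, and it is consistent because it is linear in $T$. If the only comparisons are single draws along the path $X_1, X_2, \dots, X_n$, then $T = T^\top$ but $f_1(T) = 1/2 < 1 = f_2(T)$.

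(b) This example is from \citet[Lemma~4.1]{Csato2019}. Let $f_1 = s_n$ and $f_g = s_{g-1}$ for $g \geq 2$. The procedure is linear and vanishes if $T = T^\top$, so it satisfies $CS$ and $SYM$. It ties $X_1$ and $X_2$ in $K$. Replacing the draw between $X_3$ and $X_n$ by a win of $X_3$ gives $f_1 = -1 < 0 = f_2$, so $IIM$ fails.

(c) Let $f(T) = 0$ if every pair of objects has been compared in $T$, and $f(T) = s(T)$ otherwise. This procedure is neutral and symmetric. If every pair has been compared in $T + T'$, then all objects are tied there. If not, $f$ coincides with the linear function $s$ at $T$, $T'$ and $T + T'$. The first clause of $CS$ holds in both cases. Now replace the draw between $X_1$ and $X_2$ in $K$ by a win of $X_2$, which leaves $f_1 = f_2 = 0$. Deleting the draw between $X_3$ and $X_4$ then gives $f_1 = -1 < 1 = f_2$, so $IIM$ fails.
\end{proof}

\citet[Lemma~4.1]{Csato2019} also proposes a procedure said to satisfy $NEU$ and $CS$ but not $IIM$, which would contradict Theorem~\ref{Theo1}. It is $f_g(T) = \max_{h \neq g} d_h$, where $d_h = \sum_k m_{hk}$ is the number of comparisons of $X_h$.

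\begin{proposition} \label{Prop2}
For $n \geq 4$, the procedure $f_g(T) = \max_{h \neq g} d_h$ violates $CS$ on each of $\mathcal{R}$, $\mathcal{R}^C$ and $\mathcal{R}^I$.
\end{proposition}

\begin{proof}
Obtain $T$ from $K$ by adding a second draw between $X_1$ and $X_3$, and $T'$ from $K$ by adding a second draw between $X_1$ and $X_4$. In both problems, two objects have $n$ comparisons and the others have $n-1$, so every rating equals $n$. In $T + T'$, object $X_1$ has $2n$ comparisons, $X_3$ and $X_4$ have $2n-1$, and the others have $2n-2$. Thus $f_1(T+T') = 2n-1 < 2n = f_2(T+T')$, although $X_1$ and $X_2$ are tied in both summands.
\end{proof}

\section{Conclusions} \label{Sec4}

\begin{table}[htbp]
\centering
\caption{Two proofs of independence of irrelevant matches}
\label{Table1}
\smallskip
\begin{tabular}{lll} \toprule
 & \citet{Csato2015, Csato2019} & Theorem~\ref{Theo1} \\ \midrule
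Axioms used & $NEU$, $SYM$, $CS$ & $NEU$, $CS$ \\
Auxiliary result & inversion & none \\
Problems added & four & two \\
Applications of $CS$ & three, besides those for inversion & one \\
Operations on problems & addition, relabelling, reversal & addition, relabelling \\ \bottomrule
\end{tabular}
\end{table}

Table~\ref{Table1} lists what each proof requires. The shorter one also sharpens the message of the original theorem. On a closed domain, a neutral procedure that lets the order of two objects depend on comparisons among the others must violate consistency, and giving up symmetry does not avoid this.

The proof also locates the violation. If a neutral procedure has $X_i \succeq_T X_j$ and $X_j \succ_{T'} X_i$ for two problems that differ only in such comparisons, then it fails consistency on the pair $T$, $\sigma T'$, where $\sigma$ exchanges $i$ and $j$. Any weaker additivity axiom intended to admit such a procedure has to exempt this pair or relax the strict conclusion for it.

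\end{document}
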